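# Score-based Causal Representation Learning by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the identifiability theorem of Varıcı, Acartürk, Shanmugam, Kumar and Tajer (2023) for linearly mixed latent causal variables. By that theorem, one *soft* intervention per node determines the latent directed acyclic graph (DAG), and determines each variable up to mixing with the nodes that surround it. One *hard* intervention per node determines each variable up to scale. We observe that the number of score coordinates changed by an intervention is at least the dimension of the span of its target and the target's parents. A sparsest representation attains this bound, so it preserves all of these spans. The graph, the mixing pattern and the Markov property are read off from this one identity. For hard interventions, we show that the original independence test can accept a wrong answer, and that it becomes correct once it is run in a specified environment. No assumption is added, not even the existence of moments.

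## 1 Introduction

*Causal representation learning* seeks latent variables $Z$, and the causal graph among them, from observations $X$ that mix them in an unknown way. Varıcı et al. (2023) solved this problem for linear mixing and one intervention per node, under a non-degeneracy condition on the changes in the score function. Their algorithm, SCALE-I, looks for coordinates $\hat Z$ in which the interventions change as few entries of the score as possible.

In this paper, we reprove their two identifiability theorems (their Theorems 2 and 3). Let $\overline{\mathrm{pa}}(i)$ consist of node $i$ and its parents. We show that, after relabeling, every output of the algorithm satisfies

$$
\operatorname{span}\{\hat Z_j: j\in\overline{\mathrm{pa}}(i)\}=\operatorname{span}\{Z_j: j\in\overline{\mathrm{pa}}(i)\}\qquad\text{for every node } i. \tag{1}
$$

Our contributions are the following.

- **Soft interventions.** We derive (1) and the graph from two facts: nested subspaces of equal dimension coincide, and an invertible triangular matrix has a non-zero diagonal. The remaining conclusions take a few lines each. There is no induction, and the proof covers every possible output of the original algorithm.
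- **Hard interventions.** The last step of SCALE-I accepts an independence found in *any* environment. Example 1 shows that this is not enough. We specify the environment and prove the stated identifiability under the original assumptions.

Table 1 compares the arguments.

| | Latent DAG | Latent variables |
|---|---|---|
| Varıcı et al. (2023) | Permutation from the Leibniz formula, comparison of supports, reconciliation of row and column permutations | Support of the change of basis, then a power series for the support of its inverse |
| Varıcı et al. (2025) | Column spaces of score correlation matrices, transitive closure, then a refinement stage | Preliminary encoder, then a refinement stage |
| This paper | One dimension count | Read from (1) |

*Table 1: Ingredients of the proofs for soft interventions.*

## 2 Related Work

**Score-based causal representation learning.** The setting, the algorithm, the notion of a surrounded node and the theorems are due to Varıcı et al. (2023). Our Lemma 1 repackages their observations on the locality of score changes and on the linear transformation of scores. The closest later proof is in the journal version (Varıcı et al., 2025), which works with the subspaces spanned by the score differences. We borrow that viewpoint. That study builds its estimator in stages and proves each stage correct. In return it obtains a practical algorithm, and a hard-intervention theorem under a weaker non-degeneracy condition. We do not reprove those extensions.

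**Linear latent models.** Squires et al. (2023) identify linear models from hard interventions by successive orthogonalization. Jin and Syrgkanis (2023) treat general environments. They find the graph through iterated rank tests, and recover each variable by intersecting subspaces attached to a node and its children. Our passage from (1) to the mixing pattern is this intersection idea. Removing the leftover mixing in the environment that targets the node is also known, from Squires et al. (2023) and from the covariance-based unmixing of Varıcı et al. (2025).

**Sparsity and general frameworks.** Comparing supports along a permutation taken from the determinant is a standard step in sparsity arguments (e.g., Lachapelle et al., 2022). Our dimension count makes it unnecessary here. Yi et al. (2026) organize many identifiability results around log-density ratios, and rely on the original papers for the model-specific arguments.

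**Sums without moments.** Puccetti et al. (2017) study the constants to which random variables with given marginals can sum. The union bound in our Lemma 3 resembles the one in their Proposition 3.2.

## 3 Problem Setting

**Notations.** Let $[n]=\{1,\dots,n\}$. The Moore–Penrose inverse of $U$ is $U^+$. A permutation $\pi$ of $[n]$ has the matrix $P_\pi$ given by $[P_\pi z]_i=z_{\pi_i}$.

**The data generating process.** We observe $X=TZ$, where $Z\in\mathbb R^n$ is latent and $T\in\mathbb R^{d\times n}$ is an unknown matrix of rank $n$.

**Latent causal structure.** Let $\mathcal G$ be a DAG on $[n]$ with parent sets $\mathrm{pa}(i)$ and child sets $\mathrm{ch}(i)$. A bar adds the node itself, as in $\overline{\mathrm{ch}}(i)=\mathrm{ch}(i)\cup\{i\}$. In the observational environment $\mathcal E^0$, the density of $Z$ is

$$
p^0(z)=\prod_{i=1}^n p_i(z_i\mid z_{\mathrm{pa}(i)}),
$$

with positive, continuously differentiable factors.

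The numbering of the latent nodes is arbitrary. To *renumber by* $\pi$ is to replace $(Z,T)$ by $(P_\pi Z,\,TP_\pi^\top)$ and relabel $\mathcal G$ accordingly. This changes neither $X$ nor anything computed from it.

**Interventions and environments.** A *soft* intervention on node $i$ replaces $p_i$ by another conditional density $q_i(z_i\mid z_{\mathrm{pa}(i)})$. It is *hard* if $q_i$ depends on $z_i$ only. The density of $Z$ in environment $\mathcal E^m$ is $p^m$.

**Score function.** Let $s_Z^m=\nabla\log p^m$. As in the original paper, these scores are taken to exist at almost every observational sample, so each $q_i$ is positive and differentiable almost everywhere. The score $s_X^m$ of $X$ is defined likewise, with densities and gradients taken within the subspace $\operatorname{im}(T)$.

## 4 Statement of the Objective

**Recovering latent variables.** The candidate transformations are the rank-$n$ matrices that reconstruct $X$ exactly, that is,

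$$
\mathcal U=\{U\in\mathbb R^{d\times n}:\operatorname{im}(U)=\operatorname{im}(T)\}.
$$

This set is known, since $\operatorname{im}(T)$ is the support of $X$. A candidate $U$ gives the estimate $\hat Z=U^+X$. We have $U=TA$ for an invertible matrix $A$, and $U\hat Z=X=TZ$ gives

$$
Z=A\hat Z. \tag{2}
$$

Thus $(Z_j)$ and $(\hat Z_k)$ are two bases of the space of linear forms on $\operatorname{im}(T)$. For $S\subseteq[n]$, we write $\langle Z_S\rangle$ and $\langle \hat Z_S\rangle$ for the spans of the basis elements indexed by $S$. Both have dimension $|S|$.

**Definition 1 (Valid causal order).** A permutation $\pi$ is a *valid causal order* if $\pi_j\in\mathrm{pa}(\pi_i)$ implies $j<i$.

**Definition 2 (Surrounding nodes).** The nodes that *surround* $i$ form the set $\mathrm{sur}(i)=\{j:\overline{\mathrm{ch}}(i)\subseteq\mathrm{ch}(j)\}$. All of them are parents of $i$.

**Recovery fidelity measures.** Given a valid causal order $\pi$, an estimate $(\hat Z,\hat{\mathcal G})$ achieves:

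1. **Valid DAG recovery** if $j\to i$ in $\hat{\mathcal G}$ exactly when $\pi_j\to\pi_i$ in $\mathcal G$, and the density of $\hat Z$ factorizes according to $\hat{\mathcal G}$.
2. **Mixing consistency** if $\hat Z=P_\pi(C+B)Z$ for constant matrices $C$ and $B$, where $C$ is diagonal and invertible, and $B_{ij}=0$ unless $j\in\mathrm{sur}(i)$.
3. **Scaling consistency** if this holds with $B=0$.

## 5 Score Functions and Their Properties

We use two assumptions.

**Assumption 1 (One intervention per node).** There are $n$ interventional environments $\mathcal E^1,\dots,\mathcal E^n$. Node $i$ is the only target of $\mathcal E^{m_i}$, where $(m_1,\dots,m_n)$ is an unknown permutation of $[n]$.

**Assumption 2 (No cancellation).** If $c\in\mathbb R^n$ has a non-zero entry in $\overline{\mathrm{pa}}(i)$, then $c^\top(s_Z^{m_i}-s_Z^0)$ is not almost surely zero in $\mathcal E^0$.

These are Assumptions 1 and 3 of Varıcı et al. (2023). Their Assumption 2 is not needed. Their Assumptions 4 and 5 give the learner access to the scores of $X$ and to the binary *change matrix* $\Delta(U)$, defined for $k,m\in[n]$ by

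$$
\Delta(U)_{k,m}=1\iff [U^\top(s_X^m-s_X^0)]_k\ \text{ is not almost surely zero in }\mathcal E^0 .
$$

Let $F_i=F_i(U)=\{k:\Delta(U)_{k,m_i}=1\}$ be the support of the column belonging to node $i$. The next lemma is our only use of scores. It says that $F_i$ lists the estimated coordinates needed to express $Z_i$ and its parents in (2).

**Lemma 1 (Columns of the change matrix).** For every $U=TA\in\mathcal U$,

$$
F_i=\{k: A_{jk}\neq0\ \text{ for some } j\in\overline{\mathrm{pa}}(i)\}. \tag{3}
$$

*Proof.* See Appendix A.1.

## 6 SCALE-I Algorithm

Steps 1–4 are those of Varıcı et al. (2023). Step 5 contains one correction.

**Step 1 – Scores.** Compute $s_X^0,\dots,s_X^n$.

**Step 2 – Fewest changes.** Let $\mathcal U_1$ be the set of $U\in\mathcal U$ that minimize the number of ones in $\Delta(U)$.

**Step 3 – Triangular form.** Let $\mathcal U_{\rm S}$ be the set of $U\in\mathcal U_1$ for which some ordering of the columns makes $\Delta(U)$ upper triangular.

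**Step 4 – Estimate under soft interventions.** Pick any $\hat T\in\mathcal U_{\rm S}$. List the environments in an order $(e_1,\dots,e_n)$ that makes $\Delta(\hat T)$ upper triangular. For $j\ne i$, put the edge $j\to i$ in $\hat{\mathcal G}$ exactly when $\Delta(\hat T)_{j,e_i}=1$. Output $\hat{\mathcal G}$ and $\hat Z=\hat T^+X$.

**Step 5 – Estimate under hard interventions.** Let $\mathcal U_{\rm H}$ be the set of $U\in\mathcal U_{\rm S}$ such that $\Delta(U)=\Delta(\hat T)$ and

$$
[U^+X]_i\ \perp\!\!\!\perp\ [U^+X]_j\quad\text{in }\mathcal E^{e_i},\quad\text{whenever } j \text{ surrounds } i \text{ in }\hat{\mathcal G}. \tag{4}
$$

Pick any $U\in\mathcal U_{\rm H}$, and output $\hat{\mathcal G}$ and $\hat Z=U^+X$.

The original Step 5 asks only that the independences in (4) hold in some interventional environment. The following example shows why the environment must be specified.

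**Example 1.** Let $T=I_2$, $Z_1\sim\mathcal N(0,1)$ and $Z_2\mid Z_1\sim\mathcal N(Z_1,1)$. Take the hard interventions $q_1=\mathcal N(1,1)$ and $q_2=\mathcal N(0,1)$. The two score differences are $(1,0)^\top$ and $(z_1-z_2,\,-z_1)^\top$, so the assumptions hold.

Consider the candidate $U$ with $\hat Z=(Z_1,\,Z_2-Z_1)$. By (3), it has $F_1=\{1\}$ and $F_2=\{1,2\}$, so $\Delta(U)=\Delta(T)$. Its two coordinates are independent in the environment that targets node 1. It therefore passes the original test, although it is not scaling consistent.

## 7 Identifiability Results

Throughout this section, $\pi_i$ denotes the unknown target of $\mathcal E^{e_i}$.

### 7.1 Identification with Soft Interventions

**Fewest changes (Step 2).** Expressing $r$ linearly independent forms takes at least $r$ coordinates. If exactly $r$ are used, the forms and the coordinates have the same span.

**Lemma 2 (Dimension count).** We have $T\in\mathcal U_1$. Every $U\in\mathcal U_1$ satisfies $|F_i|=|\overline{\mathrm{pa}}(i)|$ and $\langle\hat Z_{F_i}\rangle=\langle Z_{\overline{\mathrm{pa}}(i)}\rangle$ for all $i$.

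*Proof.* See Appendix A.2.

**Triangular form (Steps 3 and 4).** By (3), a triangular change matrix forces $A$ to be triangular. The diagonal of $A$ then pairs the estimated coordinates with the true ones, and Lemma 2 becomes (1).

**Theorem 1 (Soft interventions).** Under Assumptions 1 and 2, the set $\mathcal U_{\rm S}$ is non-empty. For every choice in Step 4, $\pi$ is a valid causal order, and the output achieves valid DAG recovery and mixing consistency.

*Proof.* See Appendix B.1.

### 7.2 Identification with Hard Interventions

**Removing the mixing (Step 5).** A hard intervention makes its target independent of its parents. The next lemma limits what can be added to the target without destroying this independence.

**Lemma 3 (Pairwise independence).** Let $N,Y_1,\dots,Y_k$ be real random variables with $N$ independent of $(Y_1,\dots,Y_k)$, and let $W=\sum_jY_j$. If $N+W$ is independent of each $Y_j$, then $|W|$ is almost surely bounded by a constant.

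*Proof.* If the variances are finite, then $\operatorname{Var}(W)=\sum_j\operatorname{Cov}(N+W,Y_j)=0$. For the general case, see Appendix B.3.

**Theorem 2 (Hard interventions).** Under Assumptions 1 and 2 with hard interventions, the set $\mathcal U_{\rm H}$ is non-empty. Every output of Step 5 achieves valid DAG recovery and scaling consistency.

*Proof.* See Appendix B.2.

## 8 Conclusion and Future Work

Under linear mixing, minimizing score changes preserves the span of each node together with its parents. This accounts for all the guarantees under soft interventions. Under hard interventions, pairwise independence tests in the right environments remove the remaining ambiguity. Lemma 2 treats each environment separately, so it may also be useful for multi-node interventions, where a substitute for the triangular form would be needed.

## Appendix A. Proofs of Score Function Properties

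### A.1 Proof of Lemma 1

In $\mathcal E^m$, the density of $X$ at $Tz$ is a constant multiple of $p^m(z)$. The chain rule gives $T^\top s_X^m(Tz)=s_Z^m(z)$. Hence, if $c$ is the $k$-th column of $A$,

$$
[U^\top(s_X^{m_i}-s_X^0)]_k=c^\top(s_Z^{m_i}-s_Z^0)=c^\top\nabla\log(q_i/p_i).
$$

The ratio $q_i/p_i$ depends only on $z_{\overline{\mathrm{pa}}(i)}$, so this expression vanishes if $c$ is zero on $\overline{\mathrm{pa}}(i)$. Otherwise it is not almost surely zero, by Assumption 2. ∎

### A.2 Proof of Lemma 2

By (2) and (3), every candidate satisfies $\langle Z_{\overline{\mathrm{pa}}(i)}\rangle\subseteq\langle\hat Z_{F_i}\rangle$. Taking dimensions gives $|\overline{\mathrm{pa}}(i)|\le|F_i|$.

The candidate $T$ has $A=I_n$, so $F_i(T)=\overline{\mathrm{pa}}(i)$, and it attains all $n$ bounds at once. Therefore $T$ minimizes the number of ones $\sum_i|F_i|$, and every minimizer attains all $n$ bounds. Nested subspaces of equal dimension coincide. ∎

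## Appendix B. Proofs of Identifiability Results

### B.1 Proof of Theorem 1

**1 – Existence.** Number the nodes in any valid causal order. Then $F_i(T)=\overline{\mathrm{pa}}(i)\subseteq[i]$, so the column order $(m_1,\dots,m_n)$ makes $\Delta(T)$ upper triangular. By Lemma 2, $T\in\mathcal U_{\rm S}$.

**2 – The graph.** Now fix any choice in Step 4 and renumber by $\pi$, so that $\mathcal E^{e_i}$ targets node $i$. We must prove the claims with $\pi$ equal to the identity. We do not assume that this numbering is a causal order.

Write $\hat T=TA$ and $F_i=F_i(\hat T)$. The triangular form says that $F_i\subseteq[i]$. By (3), $A_{ik}\ne0$ implies $k\in F_i$, so $A$ is lower triangular. Since $A$ is invertible, $A_{jj}\neq0$ for all $j$. Applying (3) again gives $\overline{\mathrm{pa}}(i)\subseteq F_i$. These two sets have the same size by Lemma 2, so

$$
\overline{\mathrm{pa}}(i)=F_i\subseteq[i].
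$$

The equality says that $\hat{\mathcal G}=\mathcal G$, and the inclusion says that the numbering is a valid causal order. The span identity in Lemma 2 is now (1).

**3 – Mixing consistency.** Expand $\hat Z_i$ in the basis $(Z_j)$. The coefficient of $Z_i$ is $1/A_{ii}\neq0$, and $Z_j$ does not occur for $j>i$. Suppose that $Z_j$ occurs for some $j<i$, and let $k\in\overline{\mathrm{ch}}(i)$. By (1), $\hat Z_i\in\langle Z_{\overline{\mathrm{pa}}(k)}\rangle$, so $j\in\overline{\mathrm{pa}}(k)$. As $j<i\le k$, this means $k\in\mathrm{ch}(j)$. Hence $j\in\mathrm{sur}(i)$.

**4 – Factorization.** By (2), the density of $\hat Z$ at $u$ is

$$
|\det A|\,p^0(Au)=\prod_{i=1}^n|A_{ii}|\;p_i\big([Au]_i\ \big|\ [Au]_{\mathrm{pa}(i)}\big).
$$

By (1), the $i$-th factor depends only on $u_{\overline{\mathrm{pa}}(i)}$. By triangularity, $u_i$ enters it only through the term $A_{ii}u_i$ of the first argument, so the factor integrates to one in $u_i$. It is therefore a conditional density of $u_i$ given $u_{\mathrm{pa}(i)}$, as required. The same computation applies in each interventional environment, with $q_i$ in place of $p_i$ at the target. ∎

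### B.2 Proof of Theorem 2

Renumber by $\pi$ as above, so that $\hat{\mathcal G}=\mathcal G$. In $\mathcal E^{e_i}$, integrating out $z_n,\dots,z_{i+1}$ shows that $(Z_1,\dots,Z_i)$ has density

$$
q_i(z_i)\prod_{j<i}p_j(z_j\mid z_{\mathrm{pa}(j)}).
$$

In this environment, therefore, $Z_i$ is independent of $(Z_1,\dots,Z_{i-1})$, and the latter vector has a positive density. In particular, $T$ satisfies (4). Also $F_i(T)=\overline{\mathrm{pa}}(i)=F_i(\hat T)$ for all $i$, so $\Delta(T)=\Delta(\hat T)$ and $T\in\mathcal U_{\rm H}$.

Let $U\in\mathcal U_{\rm H}$. It has the same change matrix as $\hat T$, so Theorem 1 applies to it with the same order and graph. This gives valid DAG recovery and

$$
\hat Z_i=c_iZ_i+\sum_{j\in\mathrm{sur}(i)}b_{ij}Z_j,\qquad c_i\neq0 .
$$

Suppose that some $b_{ij}$ is non-zero, and take the least such $i$. Then $\hat Z_j=c_jZ_j$ for all $j<i$. By (4), in $\mathcal E^{e_i}$ the variable $\hat Z_i$ is independent of each $Z_j$ with $j\in\mathrm{sur}(i)$. Lemma 3, with $N=c_iZ_i$ and $Y_j=b_{ij}Z_j$, shows that $\sum_jb_{ij}Z_j$ is bounded. But a non-zero linear form in a vector with a positive density is unbounded. Hence all $b_{ij}$ vanish. ∎

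### B.3 Proof of Lemma 3 without Moments

Choose $R>0$ so that the events $E_j=\{|Y_j|>R/k\}$ satisfy $\sum_j\mathbb P(E_j)\le\frac12$. Outside their union, $|W|\le R$. The two independence hypotheses give, for all real $t$,

$$
\mathbb E[e^{\mathrm itN}]\;\mathbb E[e^{\mathrm itW}\mathbf 1_{E_j}]
=\mathbb E[e^{\mathrm it(N+W)}\mathbf 1_{E_j}]
=\mathbb E[e^{\mathrm itN}]\;\mathbb E[e^{\mathrm itW}]\;\mathbb P(E_j).
$$

By continuity, $\mathbb E[e^{\mathrm itN}]$ is non-zero on some interval $[-\varepsilon,\varepsilon]$, where it can be cancelled.

Fix an integer $r\geq1$. For $0<t\le\varepsilon/(2r)$, consider the bounded random variable $g=(\sin(tW)/t)^{2r}$. It is a linear combination of the $e^{\mathrm i\ell tW}$ with integers $|\ell|\le 2r$, so $\mathbb E[g\mathbf 1_{E_j}]=\mathbb E[g]\,\mathbb P(E_j)$. Since $0\le g\le W^{2r}$,

$$
\mathbb E[g]\le R^{2r}+\sum_j\mathbb E[g\mathbf 1_{E_j}]\le R^{2r}+\tfrac12\,\mathbb E[g].
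$$

Thus $\mathbb E[g]\le2R^{2r}$. Letting $t\to0$, Fatou's lemma gives $\mathbb E[(W/R)^{2r}]\le2$. This holds for every $r$, so $|W|\le R$ almost surely. ∎

## References

J. Jin and V. Syrgkanis. Learning causal representations from general environments: Identifiability and intrinsic ambiguity. arXiv:2311.12267, 2023.

S. Lachapelle, P. Rodríguez López, Y. Sharma, K. Everett, R. Le Priol, A. Lacoste, and S. Lacoste-Julien. Disentanglement via mechanism sparsity regularization: A new principle for nonlinear ICA. In *Conference on Causal Learning and Reasoning*, 2022.

G. Puccetti, P. Rigo, B. Wang, and R. Wang. Centers of probability measures without the mean. arXiv:1704.02660, 2017.

C. Squires, A. Seigal, S. Bhate, and C. Uhler. Linear causal disentanglement via interventions. In *International Conference on Machine Learning*, 2023.

B. Varıcı, E. Acartürk, K. Shanmugam, A. Kumar, and A. Tajer. Score-based causal representation learning with interventions. arXiv:2301.08230, 2023.

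B. Varıcı, E. Acartürk, K. Shanmugam, A. Kumar, and A. Tajer. Score-based causal representation learning: Linear and general transformations. *Journal of Machine Learning Research*, 26(112):1–90, 2025.

S. Yi, Y. Lu, C. Squires, and P. Ravikumar. Concept modulation models: A unified framework for identifiability and extrapolation. arXiv:2606.18509, 2026.
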